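# Near-Optimal Attacks on Commute-Time Link Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Average commute time, or equivalently effective resistance, is a standard global metric for predicting unobserved links. An adversary who wants to hide links from this metric must choose edges whose deletion raises the resistance between their endpoints. The problem is NP-hard even for one link, and known algorithms either are heuristics or lose a polynomial factor. We show that a subpolynomial increase in the budget removes almost all of this loss. For any weighted set of target links in an $n$-node network and any fixed $\varepsilon>0$, a randomized polynomial-time algorithm deletes $k\cdot\exp(O(\sqrt{\log n\log\log n}))$ edges and leaves a total similarity at most $1+\varepsilon$ times that left by the best attack with $k$ deletions. The algorithm extends to a separate similarity threshold for each link. Our main tool is a rounding theorem that turns distance distributions, consistent only on triples of nodes, into a random metric with comparable tails. Under known complexity hypotheses, some increase in the budget is necessary.

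## 1 Introduction

Similarity-based link prediction assigns a score to each pair of nodes in an observed network and reports the highest-scoring pairs as likely links. One of the principal global scores is based on the *average commute time* (ACT) of a random walk between the two nodes [10]. Up to a factor common to all pairs, this is their effective resistance.

Zhou, Michalak, Rahwan, Waniek and Vorobeychik [18] asked how well a set of links can be hidden from such scores by deleting $k$ observed edges. For local metrics and for the Katz index, they used submodularity to obtain approximation guarantees. Effective resistance is neither submodular nor supermodular. For ACT they showed NP-hardness and proposed a heuristic based on the degrees of the target nodes, with no worst-case guarantee.

We give a guarantee for ACT that holds on every network and for any number of targets. With $k\cdot n^{o(1)}$ deletions, an efficient attacker comes within a factor $1+\varepsilon$ of the best attack with $k$ deletions (Theorem 8). The same holds link by link when each target has its own detection threshold (Corollary 9). The increase in the budget cannot be avoided altogether. For many targets a constant-factor increase is insufficient, and for one target the exact budget forces an almost polynomial loss (Theorem 1, under the hypotheses stated there).

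An attack determines electrical potentials that may jump across deleted edges and pay a quadratic energy on all other edges. Our relaxation records a distribution for the potential difference of every *pair* of nodes, and requires consistency only on triples. We round these distributions to one genuine metric and delete the edges that are long in it. The metric bounds each potential difference except with a small probability $q$. This lets us build potentials on the remaining network with an error proportional to $q$, whereas the energy of the metric grows only as $1/q$. Since errors enter the energy squared, a small $q$ makes the loss negligible.

**Related Work.** Waniek et al. [17] and Dey and Medya [6] study the complexity of manipulating local similarity scores. For a single pair, our problem is the *effective resistance interdiction* problem of Etesami [8]. He proved it strongly NP-hard, gave conditional inapproximability results, and obtained an $mn$-approximation on networks with $m$ edges. We know of no better guarantee, with or without an increase in the budget. Chan et al. [3] consider the opposite problem of choosing edges to minimize a resistance.

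Effective resistance lies between maximum flow and shortest-path distance. For flow interdiction, Burch et al. [2] give a Lagrangian trade-off between budget and value, and Chestnut and Zenklusen [5] give a reduction from Densest $k$-Subgraph, which we adapt in Section 3. For shortest-path interdiction, E. Lee [12] rules out constant bicriteria guarantees under the Unique Games Conjecture.

We borrow several ideas. The truncated quadratic energy is the weak membrane of Blake and Zisserman [1], and local consistency is in the spirit of Sherali and Adams [16]. The tail averages in Section 4 are conditional values at risk [15]. The random partitions are from [4, 9], and Lemma 7 follows the method of averaging over partitions that J. Lee and Naor [13] use for Lipschitz extension.

## 2 Problem Formulation

### 2.1 Similarity Metrics

The observed network is a simple undirected graph $G=(V,E)$ on $n$ nodes. Each edge $e$ has a conductance $c_e$ and a deletion cost $b_e$, both integers in $[1,W]$. The setting of [18] is $W=1$.

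After a set $F\subseteq E$ is deleted, the similarity of $u$ and $v$ is the reciprocal of their effective resistance $\mathsf{ER}_{G-F}(u,v)$. By the Dirichlet principle [7],

$$
\mathsf{Sim}(u,v;F)=\min\Big\{\sum_{xy\in E\setminus F}c_{xy}\big(\varphi(x)-\varphi(y)\big)^2:\ \varphi(u)=0,\ \varphi(v)=1\Big\},\tag{1}
$$

and some minimizer takes values in $[0,1]$. The similarity does not increase when $F$ grows. It is zero if $F$ disconnects $u$ from $v$, and otherwise lies in $[1/n,\,nW]$.

In a connected network, $\mathsf{ACT}(u,v)$ equals the volume of the network times $\mathsf{ER}(u,v)$. Ranking pairs by $\mathsf{Sim}$ is therefore the same as ranking them by commute time.

### 2.2 Attack Model

The attacker has distinct target links $H=\{(u_i,v_i)\}_{i=1}^h$, positive rational weights $w_i$, and an integer budget $k\ge1$. Write $\mathsf{Sim}_i(F)=\mathsf{Sim}(u_i,v_i;F)$ and $b(F)=\sum_{e\in F}b_e$. As in the general model of [18], the goal is to minimize the total weighted similarity:

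$$
\mathsf{OPT}_k=\min_{F\subseteq E}\ f(F)\equiv\sum_{i=1}^h w_i\,\mathsf{Sim}_i(F),\qquad\text{s.t. } b(F)\le k.
$$

For one target, this amounts to maximizing its effective resistance. An attack is allowed to disconnect the network.

## 3 Hardness Results

We first explain why the budget has to be relaxed. Both reductions adapt known arguments. *Almost-ETH* [14] is the hypothesis that, for every $\gamma>0$, 3SAT on $\nu$ variables cannot be decided in time $O(2^{\nu^{1-\gamma}})$.

**Theorem 1.**

*(a) Under the Unique Games Conjecture, for every constant $C$, it is NP-hard to find $F$ with $b(F)\le Ck$ and $f(F)$ within any finite factor of $\mathsf{OPT}_k$.*

*(b) Under Almost-ETH, for every $\delta\in(0,1)$, no deterministic polynomial-time algorithm finds $F$ with $b(F)\le k$ and $f(F)\le 2^{(\log n)^{1-\delta}}\mathsf{OPT}_k$, even if $h=W=1$.*

*Proof.* (a) We have $f(F)=0$ exactly when $F$ is a multicut for $H$. Under the conjecture, Multicut is NP-hard to approximate within any constant [19].

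(b) Manurangsi [14, Theorem 1] shows that, under Almost-ETH, the following two cases cannot be distinguished in polynomial time for a graph $I$ with $\nu$ nodes:

- $I$ contains an $r$-clique;
- every $r$ nodes of $I$ span at most $\eta\binom r2$ edges, where $\eta=2^{-(\log\nu)^{1-\delta/2}}$.

Let $I$ have $\mu$ edges. We may assume $r\ge2$ and $\mu>\binom r2$. Following [5], take the nodes of $I$ and two new nodes $u,v$, which form the target link. For each edge $xy$ of $I$, add a node joined to $x$, $y$ and $u$ by three *gadget edges*. Join each node of $I$ to $v$ by $2\mu$ internally disjoint paths of length $\ell=3\mu^2\nu$. Set $k=\mu-\binom r2$.

Suppose $I$ has an $r$-clique. Give potential 0 to $u$, to the clique, and to the gadget nodes adjacent to the clique. Interpolate linearly along the paths from the clique to $v$, and give potential 1 to all other nodes. Each edge of $I$ not inside the clique has exactly one gadget edge whose ends have different potentials. Deleting these $k$ edges leaves similarity at most $2\mu r/\ell$.

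In the other case, let $|F|\le k$. Let $S$ be the set of nodes of $I$ reachable from $u$ along surviving gadget edges. Every edge of $I$ not inside $S$ has lost a gadget edge, so $S$ spans at least $\binom r2$ edges. Averaging over the $r$-subsets of $S$ gives $|S|\ge r/\sqrt{2\eta}$.

Send $1/|S|$ units of flow from $u$ to each node of $S$ along gadget edges, and then evenly along $\mu$ surviving paths to $v$. The energy of this flow is at most $3\mu+\ell/(\mu|S|)\le 2\ell/(\mu|S|)$. By Thomson's principle, the similarity is at least $\mu|S|/(2\ell)$. The two cases thus differ by a factor $\Omega(\eta^{-1/2})$, and $n=\nu^{O(1)}$. ∎

## 4 Rounding Local Distance Distributions

This section is independent of the attack problem. Let $N=2^J\ge n$ with $J\ge4$.

**Definition 2.** A *locally consistent family* on $V$ gives, for every pair of distinct nodes $u,v$, the law of a random variable $Z_{uv}=Z_{vu}\in\{1,\dots,N\}$. For every three nodes, the three laws must admit a coupling that always satisfies the triangle inequalities. We put $Z_{uu}=0$.

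No joint law of all the variables is assumed to exist. We write $p_{uv}(t)$ for the probability that $Z_{uv}>t$, and $\tilde{\mathbb E}$ for expectation under these laws. The symbols $\Pr$ and $\mathbb E$ refer to our own random choices.

**Theorem 3.** *There is an integer $\alpha=2^{O(\sqrt{J\log J})}$, depending only on $J$, with the following property. Given a locally consistent family and a rational $q\in(0,1)$, one can sample in polynomial time a metric $D$ on $V$, with nonzero distances in $\{1,\dots,N\}$, such that for all $u\ne v$:*

1. *$p_{uv}(D(u,v))\le q$ for every outcome;*
2. *$\Pr[D(u,v)>16s]\le\alpha\,\big(p_{uv}(s)/q+1/N\big)$ for every $s\ge0$.*

The rest of the section proves this theorem.

### 4.1 Partitions and Tail Averages

**Lemma 4** ([4, 9]). *Given a metric on $V$ and $\Delta>0$, one can efficiently sample a partition into parts of diameter at most $\Delta$, such that any fixed closed ball of radius $\rho$ meets two or more parts with probability at most $8J\rho/\Delta$.*

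*Proof.* Choose a radius uniformly from $[\Delta/4,\Delta/2]$ and order the nodes randomly. Assign each node to the first center within that radius. If the ball is split, then the first center to reach it does not cover it. For the $j$th closest center to the ball, this requires the radius to lie in an interval of length at most $2\rho$, and the center to precede the $j-1$ closer ones. The total probability is at most $(8\rho/\Delta)\sum_{j\le n}1/j\le 8J\rho/\Delta$. ∎

For $q\in(0,1)$, let $Q_q(u,v)$ be the least integer $s\ge 0$ with $p_{uv}(s)\le q$. It is at least 1 when $u\ne v$. For $t>0$, define

$$
A_{q,t}(u,v)=\max\big\{\tilde{\mathbb E}[\omega\min(Z_{uv},t)]:\ 0\le\omega\le 1/q,\ \tilde{\mathbb E}\,\omega\le1\big\},
$$

where $\omega$ ranges over random variables. This is the mean of the top $q$-fraction of $\min(Z_{uv},t)$, and it depends only on the law of $Z_{uv}$. Evaluating it on the coupling of a triple shows that $A_{q,t}$ is a metric. For each pair and each $s\ge0$,

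$$
A_{q,t}\le t,\quad\text{with equality if } p(t)\ge q,\tag{2}
$$

$$
A_{q,t}\le s+t\,p(s)/q,\tag{3}
$$

$$
A_{q,2t}\le A_{q,t}+t\,p(t)/q.\tag{4}
$$

For the equality in (2), take $\omega=\mathbf 1[Z>t]/p(t)$. The other two bounds follow from $\min(Z,t)\le s+t\,\mathbf 1[Z>s]$ and $\min(Z,2t)\le\min(Z,t)+t\,\mathbf 1[Z>t]$.

### 4.2 Constructing the Metric

Set

$$
K=2^{\lceil\sqrt{J\log_2J}\rceil},\qquad B=16JK,\qquad R=\lceil J/\log_2K\rceil,\qquad q_i=q/B^i.
$$

Also set $\Gamma=1024J^3$ and $\alpha=B^2\Gamma^R$. Then $B^R\ge N$ and $\alpha=2^{O(\sqrt{J\log J})}$.

We run independent rounds $i=0,\dots,R-1$. In round $i$, for each of the $J$ scales $t\in\{1,2,4,\dots,N/2\}$, we apply Lemma 4 to the metric $A_{q_{i+1},t}$ with $\Delta=t/2$. A node is *marked* in round $i$ if, at some scale $t$, its ball of radius $2t/K$ in this metric meets two parts. A pair is *active* if at least one of its nodes is marked. By a union bound, a given pair is active in a given round with probability at most

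$$
2J\cdot\frac{32J}{K}=\frac\Gamma B.\tag{5}
$$

Define lengths on the edges of the complete graph on $V$ by $L_R\equiv4N$ and, for $i<R$,

$$
L_i(u,v)=\begin{cases}L_{i+1}(u,v)&\text{if } uv \text{ is active in round } i,\\[2pt] 4\,Q_{q_{i+2}}(u,v)&\text{otherwise.}\end{cases}
$$

Quantiles do not decrease as $q$ shrinks, so downward induction gives

$$
L_i(u,v)\ge4\,Q_{q_{i+2}}(u,v)\ge4.\tag{6}
$$

Each round thus passes a small fraction of the pairs on to a more extreme quantile. The next lemma shows that no path can gain much by avoiding those pairs.

**Lemma 5.** *For every outcome, every $0\le i\le R$, every $t\in\{1,2,4,\dots,N\}$, and every path $P$ from $u$ to $v$ in the complete graph,*

$$
A_{q_i,t}(u,v)\le L_i(P)+t/B.
$$

*Proof.* We use downward induction on $i$. The case $i=R$ follows from (2). Fix $i<R$ and assume the lemma for $i+1$. Call a pair *$t$-far* if $p(t)>q_{i+1}$.

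First, we show that for each scale $t\le N/2$,

$$
L_i(P)\ge \frac t{2K}\quad\text{whenever the ends of } P \text{ are } t\text{-far}.\tag{7}
$$

Write $A=A_{q_{i+1},t}$. Suppose an edge $e$ of $P$ has $A(e)\ge t/K$. Applying (3) with $s=Q_{q_{i+2}}(e)$ gives $t/K\le s+t/B$. Hence $s\ge t/(2K)$, and (7) follows from (6).

Otherwise, every edge of $P$ has $A$-length less than $t/K$. By (2), the ends of $P$ are at $A$-distance $t$, so they lie in different parts of the partition for round $i$ and scale $t$. Let $xy$ be an edge of $P$ whose ends lie in different parts.

One end of $P$ is at distance at least $t/2\ge t/K$ from $x$. Walk along $P$ from $x$ toward that end, and stop at the first node $z$ with $A(x,z)\ge t/K$. Every earlier node of this subpath is within $2t/K$ of both $x$ and $y$, and so is marked. All edges of the subpath are therefore active, and $L_i=L_{i+1}$ on it. By the induction hypothesis, its length is at least $A(x,z)-t/B\ge t/(2K)$. This proves (7).

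Second, put $\lambda_j=\frac12+\frac j{2J}$. We show by induction on $j=0,\dots,J$ that every path $P$ from $u$ to $v$ satisfies

$$
A_{q_i,2^j}(u,v)\le\lambda_jL_i(P)+2^j/B.\tag{8}
$$

Since $\lambda_j\le1$, this implies the lemma. The case $j=0$ follows from (2) and (6).

Assume (8) for some $j<J$, and let $t=2^j$. Traverse $P$, and begin a new segment whenever the current node is $t$-far from the start of the current segment. This gives

$$
P=P_1e_1P_2e_2\cdots P_re_rP_{r+1},
$$

where each $e_l$ is an edge, the ends of each $P_l$ are not $t$-far, and the ends of each $P_le_l$ are $t$-far. Some $P_l$ may be single nodes. By (7), $rt\le2K\,L_i(P)$.

Let $P'$ be any of the $2r+1$ pieces $P_l$ or $e_l$, and let $x,y$ be its ends. We claim that

$$
A_{q_i,2t}(x,y)\le\lambda_jL_i(P')+2t/B.
$$

If $x,y$ are not $t$-far, this follows from (4) and (8), because $q_{i+1}/q_i=1/B$. If they are $t$-far, then $P'$ is one edge and $Q_{q_{i+2}}(x,y)>t$. In that case (6) gives $\lambda_jL_i(P')\ge2t$, and the claim follows from (2).

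Summing over the pieces and using the triangle inequality,

$$
A_{q_i,2t}(u,v)\le\lambda_jL_i(P)+\frac{4rt}B+\frac{2t}B\le\Big(\lambda_j+\frac{8K}B\Big)L_i(P)+\frac{2t}B.
$$

As $8K/B=1/(2J)$, this is (8) for $j+1$. ∎

*Proof of Theorem 3.* Let $d$ be the shortest-path metric of $L_0$, and put $D=\min(4d,N)$.

Property 1 is immediate if $D(u,v)=N$. Otherwise, let $t$ be the power of two with $2d(u,v)<t\le4d(u,v)$. If $p_{uv}(t)>q$, then (2) and Lemma 5 give $t\le d(u,v)+t/B<t$, a contradiction. Thus $p_{uv}(D(u,v))\le p_{uv}(t)\le q$.

For property 2, let $i^*$ be the least $i<R$ with $q_{i+2}<p_{uv}(s)$, or $i^*=R$ if there is none. Suppose $uv$ is inactive in some round before $i^*$, and let $i$ be the first such round. Then $L_0(u,v)=4Q_{q_{i+2}}(u,v)\le4s$, so $D(u,v)\le16s$. By (5) and independence,

$$
\Pr[D(u,v)>16s]\le(\Gamma/B)^{i^*}\le\Gamma^RB^{-i^*}.
$$

If $i^*<R$, then $B^{-i^*}=B^2q_{i^*+2}/q\le B^2p_{uv}(s)/q$. If $i^*=R$, then $B^{-i^*}\le1/N$. ∎

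## 5 Attacking ACT

Throughout this section, $1/\varepsilon$ is an integer at least 100. Let $M=\max\{n,W,1/\varepsilon\}$, and let $N=2^J$ be the least power of two that is at least $M^5$. All vector norms are Euclidean.

### 5.1 A Convex Relaxation

Suppose we have a guess $U_0>0$ for $\mathsf{OPT}_k$. Multiply all weights by a common factor so that the guess becomes $U=M^6$. With these scaled weights, define

$$
\bar w_i=\min(w_i,4nU),\qquad a_i=\lfloor\sqrt{\bar w_i}\rfloor,\qquad \tau=\varepsilon U/k,\qquad \Lambda=(1+4\varepsilon)U.
$$

These choices ensure that, for every $F$,

$$
\|a\|+1\le N,\qquad \sum_{e}c_e\le\varepsilon^2U,\qquad\sum_i\mathsf{Sim}_i(F)\le\varepsilon^2U.\tag{9}
$$

An edge whose potential difference is $s$ can either be deleted or pay its energy. We charge it

$$
g_e(s)=\min\{\tau b_e,\ c_es^2\}.
$$

The relaxation, which we call *Relax-ACT*, has three groups of variables:

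- the probabilities of a locally consistent family, together with its couplings on triples;
- a vector $\psi(v)\in\mathbb R^h$ for each node, with $\psi_i(u_i)=0$ and $\psi_i(v_i)=a_i$;
- a vector $\kappa_{uv}(t)=-\kappa_{vu}(t)\in\mathbb R^h$ for each pair and each $t\in\{1,\dots,N\}$.

Informally, $\psi$ is the mean of the scaled potentials. The vector $\kappa_{uv}(t)$ is their mean difference, with outcomes larger than $t$ replaced by zero.

For all distinct nodes $u,v,x$, all $r,s,t\in\{1,\dots,N\}$ and all $i$, we require

$$
\sum_{e\in E}\tilde{\mathbb E}\,g_e(Z_e)\le\Lambda,\tag{10}
$$

$$
\|\kappa_{uv}(t)\|\le\tilde{\mathbb E}\min(t,Z_{uv}),\tag{11}
$$

$$
\|\kappa_{uv}(r)+\kappa_{vx}(s)+\kappa_{xu}(t)\|\le(r+s+t)\big(p_{uv}(r)+p_{vx}(s)+p_{xu}(t)\big),\tag{12}
$$

$$
\big|\kappa_{uv}(t)_i-\psi_i(v)+\psi_i(u)\big|\le a_i\,p_{uv}(t).\tag{13}
$$

**Lemma 6.** *If the guess is at least $\mathsf{OPT}_k$, then Relax-ACT is feasible. In polynomial time, one can either certify that it is infeasible or find an* approximate solution, *meaning a point that satisfies all constraints once the right sides of (11) and (12) are multiplied by $1+\varepsilon$.*

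*Proof.* Let $F^*$ be an optimal attack, and let $\varphi_i:V\to[0,1]$ attain (1) for target $i$ in $G-F^*$. Use the deterministic values

$$
\psi_i(v)=a_i\varphi_i(v),\qquad Z_{uv}=\lfloor\|\psi(v)-\psi(u)\|\rfloor+1,\qquad\kappa_{uv}(t)=(\psi(v)-\psi(u))\,\mathbf 1[Z_{uv}\le t].
$$

The $Z_{uv}$ form a metric, and they are at most $N$ by (9). Constraints (11) and (13) are immediate. In (12), if none of the three distances exceeds its threshold, the left side is zero. Otherwise the left side is at most $r+s+t$, and the last factor on the right is at least 1.

For (10), note that $\sum_{xy\notin F^*}c_{xy}\|\psi(x)-\psi(y)\|^2\le f(F^*)\le U$. Minkowski's inequality and (9) give

$$
\sum_e g_e(Z_e)\le\tau k+\sum_{e\notin F^*}c_eZ_e^2\le\varepsilon U+(1+\varepsilon)^2U\le\Lambda.
$$

The program has $M^{O(1)}$ variables and constraints. All are linear except (11) and (12), which have the form $\|y\|\le\rho$ with $y$ and $\rho$ linear in the variables. Replace each such constraint by the inequalities $\langle\xi,y\rangle\le\rho$, for all $\xi$ in the unit ball whose coordinates are multiples of $\varepsilon/(2h)$. The resulting polyhedron contains every feasible point, and its inequalities have polynomial encoding length.

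If $\|y\|>(1+\varepsilon)\rho\ge0$, round the coordinates of $y/\|y\|$ toward zero to this grid. The resulting $\xi$ has $\langle\xi,y\rangle\ge(1-\varepsilon/2)\|y\|>\rho$. So any point that is not an approximate solution can be separated from the polyhedron. The ellipsoid method [11] therefore either finds an approximate solution or proves the polyhedron empty. ∎

### 5.2 Recovering Potentials

Next we show that an approximate solution, together with the rounded metric, determines genuine potentials. These are needed only in the analysis.

**Lemma 7.** *Take an approximate solution of Relax-ACT. Let $D$ be a metric with nonzero distances in $\{1,\dots,N\}$ such that $p_{uv}(D(u,v))\le q$ for all $u\ne v$. Put $\kappa(u,v)=\kappa_{uv}(D(u,v))$, $\kappa(u,u)=0$, and $\gamma=1800J^2$. Then there is a map $Y:V\to\mathbb R^h$ such that, for all $u,v,i$,*

$$
|Y_i(v)-\psi_i(v)|\le Jq\,a_i,\qquad\|Y(v)-Y(u)-\kappa(u,v)\|\le\gamma q\,D(u,v).
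$$

*Proof.* By (12), the sum of $\kappa$ around any triangle has norm at most $3(1+\varepsilon)q\le 6q$ times the $D$-perimeter of the triangle. For a degenerate triangle the sum is zero. Splitting a closed walk of four steps into two triangles shows that its sum has norm at most $36q$ times the diameter of its nodes.

Define random maps $\pi_0,\dots,\pi_J:V\to V$ as follows. The map $\pi_0$ is the identity, and $\pi_J$ sends every node to a fixed node $o$. For $0<j<J$, apply Lemma 4 to $D$ with $\Delta=2^j$, and let $\pi_j$ send each part to one of its members. For all $0\le j\le J$,

$$
D(v,\pi_jv)\le2^j,\qquad\Pr[\pi_ju\ne\pi_jv]\le8J\,D(u,v)/2^j.
$$

Now set

$$
Y(v)=\psi(o)+\mathbb E\sum_{j=0}^{J-1}\kappa(\pi_{j+1}v,\pi_jv).
$$

By (13), coordinate $i$ of the $j$th summand is within $qa_i$ of $\psi_i(\pi_jv)-\psi_i(\pi_{j+1}v)$. These differences telescope, which gives the first bound.

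For the second bound, telescoping also gives $Y(v)-Y(u)-\kappa(u,v)=\mathbb E\sum_{j<J}S_j$, where

$$
S_j=\kappa(\pi_ju,\pi_{j+1}u)+\kappa(\pi_{j+1}u,\pi_{j+1}v)+\kappa(\pi_{j+1}v,\pi_jv)+\kappa(\pi_jv,\pi_ju).
$$

This is the sum around a closed walk of four steps, whose nodes have diameter at most $D(u,v)+2^{j+2}$. By antisymmetry, $S_j$ vanishes when $\pi_ju=\pi_jv$ and $\pi_{j+1}u=\pi_{j+1}v$. Therefore

$$
\mathbb E\|S_j\|\le36q\,\big(D(u,v)+2^{j+2}\big)\min\Big\{1,\frac{12J\,D(u,v)}{2^j}\Big\}\le36q\,(1+48J)\,D(u,v).
$$

Summing over the $J$ values of $j$ completes the proof. ∎

### 5.3 The Attack and Its Bound Analysis

Let $\alpha$ be as in Theorem 3 and $\gamma$ as in Lemma 7, and put

$$
q=\frac{\varepsilon^2}{514\,\alpha\gamma^2}.
$$

Let $w_{\min}$ be the smallest original weight. Our algorithm, *Approx-ACT*, has three steps.

1. Try the guesses $U_0=(1+\varepsilon)^j\,w_{\min}/(2n)$ for $j=0,1,\dots$, until Lemma 6 returns an approximate solution.
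2. Using Theorem 3, sample metrics $D$ until $T:=\sum_{e\in E}g_e(D(e))\le514\,\alpha\Lambda/q$.
3. Delete $F=\{e\in E:\ c_eD(e)^2>\tau b_e\}$.

**Theorem 8.** *Approx-ACT runs in expected time polynomial in $M$ and the input length. It always returns a set $F$ with*

$$
f(F)\le(1+17\varepsilon)\,\mathsf{OPT}_k\qquad\text{and}\qquad b(F)\le\frac{\beta k}{\varepsilon^3},\quad\text{where }\beta=\exp\!\big(O(\sqrt{\log M\log\log M})\big).
$$

Rescaling $\varepsilon$ gives the factor $1+\varepsilon$. For fixed $\varepsilon$ and polynomially bounded $W$, the cost is $k\cdot n^{o(1)}$, whatever the number and weights of the targets.

*Proof.* **Running time.** Since $\mathsf{OPT}_k\le nW\sum_iw_i$, step 1 tries polynomially many guesses. For step 2, note that $g_e$ is nondecreasing, $g_e(0)=0$, $g_e\le\tau W$, and $g_e(16s)\le256\,g_e(s)$. Property 2 of Theorem 3 gives

$$
\mathbb E\,g_e(D(e))=\int_0^\infty g_e'(s)\Pr[D(e)>s]\,ds\le\alpha\Big(\frac{256\,\tilde{\mathbb E}\,g_e(Z_e)}q+\frac{\tau W}N\Big).
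$$

Sum over the edges, using (10), $n^2W\le N$ and $\tau\le\Lambda$. This gives $\mathbb E\,T\le257\,\alpha\Lambda/q$. By Markov's inequality, each trial succeeds with probability at least $1/2$.

**Cost.** Every deleted edge contributes $\tau b_e$ to $T$. Hence

$$
b(F)\le\frac T\tau=O\Big(\frac{\alpha^2\gamma^2k}{\varepsilon^3}\Big).
$$

Since $J=O(\log M)$, this is the stated bound.

**Similarity.** We first work with the scaled weights. Take $Y$ from Lemma 7. A surviving edge $e=xy$ has $c_eD(e)^2=g_e(D(e))\le\tau b_e$. Thus (11) and Jensen's inequality give

$$
c_e\|\kappa(x,y)\|^2\le(1+\varepsilon)^2\,\tilde{\mathbb E}\big[c_e\min(D(e),Z_e)^2\big]\le(1+\varepsilon)^2\,\tilde{\mathbb E}\,g_e(Z_e).
$$

By Lemma 7, Minkowski's inequality and (10),

$$
\Big(\sum_{xy\in E\setminus F}c_{xy}\|Y(y)-Y(x)\|^2\Big)^{1/2}\le(1+\varepsilon)\sqrt\Lambda+\gamma q\sqrt T\le(1+2\varepsilon)\sqrt\Lambda.
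$$

The last step uses $\gamma q\sqrt T\le\gamma\sqrt{514\,\alpha q\,\Lambda}=\varepsilon\sqrt\Lambda$.

Lemma 7 also gives $Y_i(v_i)-Y_i(u_i)\ge(1-2Jq)a_i\ge(1-\varepsilon)a_i$. Use an affine rescaling of each $Y_i$ with $a_i>0$ as a test potential in (1), and sum over $i$:

$$
(1-\varepsilon)^2\sum_ia_i^2\,\mathsf{Sim}_i(F)\le(1+2\varepsilon)^2\Lambda.
$$

Since $\sqrt{\bar w_i}\le a_i+1$, Minkowski's inequality and (9) now yield

$$
\Big(\sum_i\bar w_i\,\mathsf{Sim}_i(F)\Big)^{1/2}\le\Big(\frac{(1+2\varepsilon)^2}{1-\varepsilon}+\varepsilon\Big)\sqrt U\le(1+7\varepsilon)\sqrt U.
$$

So $\sum_i\bar w_i\,\mathsf{Sim}_i(F)\le(1+15\varepsilon)U<4U$. If $\bar w_i\ne w_i$, then $\bar w_i=4nU$. This forces $\mathsf{Sim}_i(F)<1/n$, and hence $\mathsf{Sim}_i(F)=0$. Capping the weights therefore does not change the value of $F$. In the original units,

$$
f(F)\le(1+15\varepsilon)\,U_0.
$$

If $\mathsf{OPT}_k>0$, then $\mathsf{OPT}_k\ge w_{\min}/n$, and Lemma 6 shows that step 1 stops with $U_0\le(1+\varepsilon)\mathsf{OPT}_k$. The bound follows because $(1+15\varepsilon)(1+\varepsilon)\le1+17\varepsilon$. If $\mathsf{OPT}_k=0$, then step 1 stops at the first guess. In that case $f(F)<w_{\min}/n$, so $f(F)=0$. ∎

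### 5.4 Special Cases

**Hiding every link.** An analyst may report each link whose score exceeds a threshold. The attacker then needs a guarantee for each target separately.

**Corollary 9.** *Let $\sigma_1,\dots,\sigma_h>0$ be rational. Suppose some attack $F^*$ of cost at most $k$ has $\mathsf{Sim}_i(F^*)\le\sigma_i$ for all $i$. In expected polynomial time, one can find $F$ with $\mathsf{Sim}_i(F)\le(1+\varepsilon)\sigma_i$ for all $i$ and*

$$
b(F)\le k\,\varepsilon^{-4}\exp\!\big(O(\sqrt{\log M\log\log M})\big).
$$

*Proof.* Let $H'$ be the set of targets not yet hidden, initially $H$. Apply Theorem 8, with accuracy $\varepsilon/34$, to the original network with targets $H'$ and weights $1/\sigma_i$. The optimum is at most $|H'|$, so the returned attack has value at most $(1+\varepsilon/2)|H'|$. The number of targets in $H'$ whose similarity still exceeds $(1+\varepsilon)\sigma_i$ is therefore at most

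$$
\frac{1+\varepsilon/2}{1+\varepsilon}\,|H'|\le(1-\varepsilon/4)\,|H'|.
$$

Repeat on those targets. None remains after $O(\varepsilon^{-1}\log n)$ rounds. Since deletions never increase a similarity, the union of the attacks hides all targets. ∎

**Attacking a single link.** For $h=1$, Theorem 8 achieves at least a $1/(1+17\varepsilon)$ fraction of the largest effective resistance attainable with budget $k$.

The guarantee also applies to the unnormalized commute time when $W=1$ and the edge connectivity of $G$ exceeds the enlarged budget. In that case $G-F$ is connected. The edge connectivity is at most $2|E|/n$, so $G-F$ keeps at least a $1-2/n$ fraction of the volume. Its commute time is thus at least $(1-2/n)/(1+17\varepsilon)$ times the largest attainable with $k$ deletions.

## 6 Conclusion

We have shown that any set of links can be hidden from commute-time link prediction almost as well as by an optimal attack, in polynomial time, at a subpolynomially larger cost. The computational hardness of the problem therefore protects the analyst only against attackers whose budget is tight.

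The result is theoretical: the relaxation has a polynomial size of high degree, and we report no experiments. Three questions remain open. The first is whether the factor $\exp(O(\sqrt{\log n\log\log n}))$ can be made polylogarithmic. A polylogarithmic $\alpha$ in Theorem 3 would suffice. The second is whether a constant-factor increase in the budget is enough for one target. The third concerns maximizing a weighted sum of several resistances, which is the objective of the multi-link heuristic in [18]. Corollary 9 applies to it only when the resistances to be achieved are given.
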